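# How Adaptive Is Federated ADMM? A Sharp Law for the Dual Stepsize under Client Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedVRA extends federated ADMM with a dual stepsize $a$, and its authors suggest enlarging $a$ as the clients become more heterogeneous. We determine how large it must be. Let the local costs be $L$-smooth and $\rho$-weakly convex, let their Hessians differ by $\delta$, and let $\gamma\gtrsim\rho$ be the penalty. With full participation, exact local solves and $a\le1$, the method converges on every such problem if and only if, up to universal constants,
$$a\gamma^2\gtrsim\min\{\delta^2(1+L/\gamma),\ \delta\sqrt{\rho L},\ \rho L\}.$$
For quadratic costs the threshold is only $\min\{\delta^2,\rho L\}$, so no linear analysis can detect this law. It follows that, for $\delta\le\sqrt{\rho L}$ and initial gap $\Delta$, optimally tuned federated ADMM needs $\Theta\big((\rho+(\rho L)^{1/4}\delta^{1/2})\Delta/\epsilon^2\big)$ rounds. It therefore benefits from client similarity, but no fixed tuning gives it the $L$-free rate of the best primal methods. We extend the upper bound to time-varying client sampling and heterogeneous local SGD.

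## I. Introduction

In federated learning (FL), a server and $N$ clients solve
$$\min_x\ f(x)\triangleq\sum_{i=1}^N\omega_if_i(x),\qquad \omega_i>0,\quad\sum_i\omega_i=1,\tag{1}$$
where only client $i$ has access to the non-convex cost $f_i$. When the costs differ, local training pulls the clients apart. SCAFFOLD [2] corrects this drift with control variates. FedPD [3] and FedDyn [4] use the dual variables of the alternating direction method of multipliers (ADMM).

Wang et al. [1] showed that these dual variables are themselves control variates. They proposed FedVRA, whose dual stepsize is meant to adapt the method to the degree of heterogeneity. They argue, with experimental support, that more heterogeneous data call for a larger dual stepsize. However, the stepsize conditions of their theorem contain no measure of heterogeneity.

The standard analyses of non-convex ADMM [3]–[7] share this limitation: they require a penalty of order at least $L$, however similar the clients are. Evens et al. [8] study separate primal and dual relaxations under a Minty-type condition, which we do not assume. In contrast, methods that compare client gradients at a common point, as DANE [9] does, need only $O(\delta\Delta/\epsilon^2)$ rounds when the Hessians differ by $\delta$ [10]–[12]. Sharp similarity-dependent rates are also known for versions of SCAFFOLD [13]. We know of no such result, positive or negative, for non-convex ADMM.

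### A. Contributions

Write $\delta_*\triangleq\min\{\delta,\sqrt{\rho L}\}$.

- **A sharp law (Theorem 1).** We find, up to a universal constant, the smallest dual stepsize that guarantees convergence at each level of heterogeneity. Below it, the method can fail with two clients in $\mathbb R^4$, even when the only stationary point of $f$ is its global minimizer.
- **The complexity of tuned ADMM (Corollary 1).** We prove matching upper and lower bounds, which separate ADMM from the methods of [10], [11].
- **Client sampling and local SGD (Theorem 2).** We prove a heterogeneity-dependent rate for FedVRA without changing the algorithm.

**Table I.** Noise-free round complexity as a multiple of $\Delta/\epsilon^2$, with $m$ clients per round and initialization terms omitted. Our rows use the stationarity measure defined below.

| Algorithm | Participation | Factor |
|---|---|---|
| ADMM, FedPD [3], [5] | full | $L$ |
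| FedDyn [4] | sampled | $LN/m$ |
| FedVRA as analyzed in [1] | sampled | $\gamma N/m$, with $\gamma\gtrsim LN/m$ |
| SCAFFOLD [2] | sampled | $L(N/m)^{2/3}$ |
| CE-LGD, FedRed [10], [11] | full | $\delta$ |
| **Corollary 1 (tight)** | full | $\rho+(\rho L)^{1/4}\delta_*^{1/2}$ |
| **Corollary 2** | sampled | $\rho+\sqrt{N/m}\,(\rho L)^{1/4}\delta_*^{1/2}+(N^2\rho\delta_*^2)^{1/3}/m$ |

### B. Notations and assumptions

A bold letter $\mathbf v=(v_1,\dots,v_N)$ is a stack of client vectors. We use the inner product $\langle\mathbf v,\mathbf v'\rangle=\sum_i\omega_i\langle v_i,v_i'\rangle$ and identify a single vector with the constant stack. Let $\bar v=\sum_i\omega_iv_i$ and $\mathbf v^\perp=\mathbf v-\bar v$. Define
$$F(\mathbf x)=\sum_i\omega_if_i(x_i),\qquad\nabla F(\mathbf x)=(\nabla f_i(x_i))_i,\qquad H(x)=(\nabla f_i(x)-\nabla f(x))_i .$$

**Assumption 1 (Lower boundedness and curvature).** We have $f\ge\underline f>-\infty$. Each $f_i$ is $L$-smooth and $f_i+\frac\rho2\|\cdot\|^2$ is convex, where $0<\rho\le L$.

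**Assumption 2 (Degree of heterogeneity).** $\|H(x)-H(x')\|\le\delta\|x-x'\|$ for all $x,x'$.

Every lower-bounded problem with $L$-smooth costs satisfies both assumptions with $\rho=\delta=L$. No bound on $\|H(x)\|$ is assumed.

Following [15], let $\hat x=\arg\min_u\{f(u)+\rho\|u-x\|^2\}$, and measure stationarity by
$$\mathcal G(x)\triangleq\|\nabla f(\hat x)\|=2\rho\|x-\hat x\|.$$
Weak convexity and smoothness give
$$\tfrac12\mathcal G(x)\le\|\nabla f(x)\|\le\big(1+\tfrac L{2\rho}\big)\mathcal G(x).\tag{2}$$
A point with gradient norm at most $2\mathcal G(x)$ is obtained by $O(\sqrt{L/\rho}\log(2L/\rho))$ accelerated gradient steps on the problem defining $\hat x$. This cost does not depend on $\epsilon$.

## II. The Heterogeneity Law of FedVRA

### A. Algorithmic setting

We study FedVRA with a common penalty $\gamma>\rho$.

**Algorithm 1 (FedVRA [1]), round $r$.**

1. The server samples a set $\mathcal A^r$ with $\mathrm{Prob}(i\in\mathcal A^r)=p_i^r$ and broadcasts $x_0^r$.
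2. Each $i\in\mathcal A^r$ starts at $x_0^r$ and takes $Q_i^r$ SGD steps of size $\eta_i$ on
$$\mathcal L_i^r(x)=f_i(x)+\langle\lambda_i^r,x_0^r-x\rangle+\tfrac\gamma2\|x-x_0^r\|^2 .$$
Call the result $\tilde x_i^r$.
3. Each $i\in\mathcal A^r$ sets $\lambda_i^{r+1}=\lambda_i^r+a_i^r\gamma(x_0^r-\tilde x_i^r)$. The other dual variables are unchanged.
4. The server sets $x_0^{r+1}=x_0^r+\sum_{i\in\mathcal A^r}\omega_id_i^r(\tilde x_i^r-x_0^r)-\bar\lambda^{r+1}/\gamma$.

We use the aggregation stepsize recommended in [1] and a common expected dual stepsize $\alpha>0$:
$$d_i^r=1/p_i^r,\qquad a_i^r=\alpha/p_i^r.\tag{3}$$
Under full participation we write $a$ for $\alpha$.

Let $x_i^r$ be the minimizer of $\mathcal L_i^r$. The local solves are *exact* if $\tilde x_i^r=x_i^r$. For an inactive client, $\tilde x_i^r$ denotes the point it would have computed. Set
$$z^r=x_0^r+\bar\lambda^r/\gamma,\quad\mathbf g^r=\nabla F(\mathbf x^r),\quad\mathbf w^r=\gamma(x_0^r-\mathbf x^r),\quad\tilde{\mathbf w}^r=\gamma(x_0^r-\tilde{\mathbf x}^r),$$
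and $I_i^r=\mathbb 1\{i\in\mathcal A^r\}/p_i^r$. When the round is clear, we drop $r$ and write $+$ for $r+1$.

**Lemma 1.** In every round,
$$\mathbf g=\boldsymbol\lambda+\mathbf w=\boldsymbol\lambda^\perp+\gamma(z-\mathbf x),\qquad\mathbf x=z-(\bar g+\mathbf w^\perp)/\gamma,\tag{4}$$
$$\lambda_i^+=\lambda_i+\alpha I_i\tilde w_i,\qquad z^+=z-\tfrac1\gamma\Big(\bar\lambda+\sum_i\omega_iI_i\tilde w_i\Big).\tag{5}$$
With full participation and exact solves,
$$z^+=\bar x,\qquad(\boldsymbol\lambda^+)^\perp=\boldsymbol\lambda^\perp-a\gamma\mathbf x^\perp,\qquad\bar\lambda^+=(1-a)\bar\lambda+a\bar g.\tag{6}$$

*Proof.* Equation (4) restates $\nabla\mathcal L_i(x_i)=0$. Steps 3 and 4 with (3) give (5). Taking $I_i=1$ and $\tilde{\mathbf w}=\mathbf w$ gives (6). ∎

The first two updates in (6) are classical consensus ADMM with dual stepsize $a$.

### B. Convergence analysis

Define
$$\mathcal T\triangleq\min\Big\{\delta^2\Big(1+\frac L\gamma\Big),\ \delta\sqrt{\rho L},\ \rho L\Big\}.\tag{7}$$
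The main result is proved in Appendix A.

**Theorem 1.** There is a universal constant $C$ such that the following hold for FedVRA with full participation, exact solves and $\boldsymbol\lambda^0=0$.

(i) If $\gamma\ge C\rho$, $0<a\le1$ and $a\gamma^2\ge C\mathcal T$, then $\sum_r\|\nabla f(x_0^r)\|^2<\infty$ for every problem satisfying Assumptions 1 and 2 and every initial point.

(ii) If $\gamma>\rho$, $0<a<2$ and $a\gamma^2\le\mathcal T/C$, then there are a two-client problem on $\mathbb R^4$ satisfying Assumptions 1 and 2 and an initial point such that $\inf_r\|\nabla f(x_0^r)\|>0$. The only stationary point of this $f$ is its global minimizer.

(iii) Within the class of quadratic costs, (i) and (ii) hold with $\delta_*^2$ in place of $\mathcal T$.

The critical dual stepsize is thus of order $\mathcal T/\gamma^2$. For fixed $\gamma\le L$, it grows quadratically in $\delta$ up to $\delta\approx\gamma\sqrt{\rho/L}$. It then grows linearly up to $\delta\approx\sqrt{\rho L}$, after which heterogeneity has no further effect. For general smooth problems ($\rho=L\ge\delta$), it is of order $(\delta/\gamma)^2$.

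The gap between $\mathcal T$ and $\delta_*^2$ can be arbitrarily large. Informally, the cost behind (ii) has two narrow valleys. A perturbation of size $\delta$ keeps the two clients in different valleys, where the Hessians they see differ by much more than $\delta$. Assumption 2 compares clients at a common point, and the exact updates never do so.

The law also determines the best round complexity. In the setting of Theorem 1, let $W(a,\gamma)$ be the supremum of
$$R\min_{r<R}\mathcal G(x_0^r)^2/\Delta .$$
The supremum is over $R\ge1$, $\Delta>0$, and all problems and initial points satisfying Assumptions 1 and 2 with $f(x_0^0)-\underline f\le\Delta$ and $\|H(x_0^0)\|^2\le\rho\Delta$. Thus $W$ is the best constant in a guarantee of $W\Delta/\epsilon^2$ rounds.

**Corollary 1.** Up to universal constants,
$$\inf_{a>0,\ \gamma>\rho}W(a,\gamma)\ \asymp\ \rho+(\rho L)^{1/4}\delta_*^{1/2}.\tag{8}$$
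This order is attained with $a=1$ and $\gamma$ a constant multiple of the right side.

The proof is in Appendix B.

## III. Connections to Existing FL Algorithms

- **Federated ADMM, FedPD and FedDyn.** With full participation, exact solves and aggregation in every round, these methods are the case $a=1$. Their penalty can be lowered from order $L$ to the order in (8), and no further.
- **FedProx.** This is the case $a=0$ [1]. Theorem 1 shows how closely FedVRA can approach it while remaining convergent on the whole class.
- **CE-LGD and FedRed.** These need $O(\delta\Delta/\epsilon^2)$ rounds when each $\nabla(f_i-f)$ is $\delta$-Lipschitz [10], [11]. Our hard instances have this property. For $\delta\le\sqrt{\rho L}$, tuned ADMM is therefore slower by a factor of order at least $(\rho L/\delta^2)^{1/4}$. This factor is unbounded as $L\to\infty$, even though the local solves are exact.

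## IV. Extension to Client Sampling and Local SGD

The probabilities $p_i^r\ge\underline p>0$ and the counts $Q_i^r$ may now depend on the past.

**Assumption 3 (Stochastic gradients and sampling).** Mini-batch gradients are conditionally unbiased with variance at most $\sigma^2/S$. Given the past, $\mathcal A^r$ is independent of the mini-batches of round $r$, and every fixed $\mathbf v$ satisfies
$$\mathbb E\Big\|\sum_i\omega_i(I_i^r-1)v_i\Big\|^2\le\chi\|\mathbf v\|^2,\qquad\chi\le\tfrac18.\tag{9}$$

Full participation has $\chi=0$. Uniform sampling of $m$ equally weighted clients has $\chi\le1/m$. Independent participation has $\chi\le\sup_{i,r}\omega_i/p_i^r$.

**Theorem 2.** (i) Let Assumptions 1–3 hold and let $\bar\lambda^0=0$. Put $\Delta=f(x_0^0)-\underline f$, $\Xi=\|\boldsymbol\lambda^0-H(x_0^0)\|^2$ and $\Lambda=\gamma/\rho+L/\gamma$. Suppose that, for a sufficiently large universal $C$ and all $i,r$,
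$$(2-p_i^r)a_i^r\le1,\qquad\gamma\ge C\rho,\qquad\alpha\gamma^2\ge C\delta_*\sqrt{\rho(L+\chi\gamma)},\tag{10}$$
$$\eta_i\le\eta\le1/(L+\gamma),\qquad\gamma\eta_iQ_i^r\ge2\ln\Lambda.\tag{11}$$
Then
$$\frac1R\sum_{r<R}\mathbb E\,\mathcal G(x_0^r)^2=O\Big(\frac{\gamma\Delta}R+\frac{\rho\,\Xi}{\alpha\gamma R}+\eta\Big(\gamma+\frac{\rho L}\gamma\Big)\frac{\sigma^2}S\Big).\tag{12}$$
With exact solves, (11) and the last term are omitted.

(ii) Let $N$ be even, $\omega_i=1/N$, $\gamma>\rho$, $\alpha<2$ and $\alpha\gamma^2<\delta_*^2/4$. With exact solves and $\boldsymbol\lambda^0=0$, some quadratic problem satisfying Assumptions 1 and 2 and some initial point give $\inf_r\mathbb E\|\nabla f(x_0^r)\|>0$ under every sampling rule.

The proof is in Appendix C. Substituting $\alpha=m/(2N)$ and $\chi=1/m$ gives the following.

**Corollary 2.** Sample $m\ge8$ equally weighted clients uniformly. Take $a_i^r=1/2$, $d_i^r=N/m$, $\boldsymbol\lambda^0=H(x_0^0)$, and $\gamma$ a sufficiently large constant multiple of
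$$\gamma_*=\rho+\sqrt{N/m}\,(\rho L)^{1/4}\delta_*^{1/2}+(N^2\rho\delta_*^2)^{1/3}/m .$$
Under (11), the left side of (12) is $O(\gamma_*\Delta/R+\sigma^2/S)$.

For identical clients, $\gamma_*=\rho$ regardless of $L$ and $N/m$. By comparison, [13] finds that partial participation can deprive SCAFFOLD of the full benefit of local steps even for identical clients.

For $\rho=\delta=L$, we get $\gamma_*\asymp L(\sqrt{N/m}+N^{2/3}/m)$. This closes the gap to SCAFFOLD noted in [1]. SCAFFOLD with momentum [14] still has a better bound when $m\gg N^{1/3}$.

## V. Conclusion

The smallest safe dual stepsize of federated ADMM is governed by (7), and its best round complexity is (8). This confirms that the dual stepsize must grow with heterogeneity, and it shows how much can be gained by tuning.

The lower bounds concern constant $\alpha$ and $\gamma$, the aggregation rule (3), and exact solves. Under partial participation we prove only the necessity of $\alpha\gamma^2\gtrsim\delta_*^2$, which matches (10) when $\delta\gtrsim\sqrt{\rho L}$ and $\chi\gamma\lesssim L$. The regime $\gamma\eta_iQ_i^r\ll1$ used in the experiments of [1] is not covered.

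## Appendix A. Proof of Theorem 1

### A. Preliminary

**Lemma 2.** For all stacks $\mathbf x,\mathbf v$ and every point $x$, with $\boldsymbol\nu=\nabla F(\mathbf v)$ and $\mathbf b=\nabla F(\mathbf x)-\boldsymbol\nu$,
$$\langle\mathbf b,\mathbf x-\mathbf v\rangle\ge\tfrac1L\|\mathbf b\|^2-2\rho\|\mathbf x-\mathbf v\|^2,\tag{13}$$
$$\mathcal G(x)\le2\|\bar\nu\|+6\rho\|x-\bar v\|+2\sqrt{\rho L}\,\|\mathbf v^\perp\|.\tag{14}$$

*Proof.* The function $F+\frac\rho2\|\cdot\|^2$ is convex and $(L+\rho)$-smooth. With $\mathbf y=\mathbf x-\mathbf v$, cocoercivity gives $\|\mathbf b+\rho\mathbf y\|^2\le(L+2\rho)\langle\mathbf b+\rho\mathbf y,\mathbf y\rangle$. This is $\|\mathbf b\|^2\le L\langle\mathbf b,\mathbf y\rangle+\rho(L+\rho)\|\mathbf y\|^2$, which implies (13).

Next let $\mathbf c=\boldsymbol\nu-\nabla F(\hat x)+\rho(\mathbf v-\hat x)$. Cocoercivity gives
$$\langle\bar c,\bar v-\hat x\rangle\ge\tfrac1{2L}\|\mathbf c\|^2-\|\mathbf c\|\|\mathbf v^\perp\|\ge-\tfrac L2\|\mathbf v^\perp\|^2.$$
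Since $\bar c=\bar\nu-2\rho(x-\bar v)-\rho(\bar v-\hat x)$, solving this quadratic inequality yields
$$\rho\|\bar v-\hat x\|\le\|\bar\nu\|+2\rho\|x-\bar v\|+\sqrt{\rho L}\|\mathbf v^\perp\|.$$
The triangle inequality gives (14). ∎

### B. Sufficiency

If $a\gamma^2\ge C\delta_*\sqrt{\rho L}$, apply (2) and Theorem 2(i) with $\chi=0$; the proof of that part does not use Theorem 1. This covers the last two branches of (7), and the case $\delta_*^2=\rho L$ of (iii). For the remaining cases, put
$$\boldsymbol\xi=\mathbf x^\perp,\quad\mathbf e=\boldsymbol\lambda^\perp-H(\bar x),\quad\Gamma=\langle\mathbf e,\boldsymbol\xi\rangle,\quad\tau=\|\bar x^+-\bar x\|,$$
and let $\Phi=F(\mathbf x)-\langle\boldsymbol\lambda,\boldsymbol\xi\rangle+\frac\gamma2\|\boldsymbol\xi\|^2$.

By (4) and (6), $\mathbf x^+$ minimizes $F(\cdot)-\langle(\boldsymbol\lambda^+)^\perp,\cdot\rangle+\frac\gamma2\|\cdot-\bar x\|^2$. Comparing its value with the value at $\mathbf x$, as in [5], gives
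$$\Phi^+\le\Phi+a\gamma\|\boldsymbol\xi\|^2-\tfrac\gamma2\tau^2.\tag{15}$$

On zero-mean stacks, $F(\bar x+\cdot)+\frac\gamma2\|\cdot\|^2$ is $\frac23\gamma$-strongly convex and $(L+\gamma)$-smooth. By (4), $\mathbf e$ is the difference of its gradients at $\boldsymbol\xi$ and $0$. Hence
$$\Gamma\ge\max\Big\{\tfrac23\gamma\|\boldsymbol\xi\|^2,\frac{\|\mathbf e\|^2}{L+\gamma}\Big\},\qquad\Phi\ge\underline f-\Gamma\ge\underline f-\frac{3\|\mathbf e\|^2}{2\gamma}.\tag{16}$$
Also, by (6) and Assumption 2,
$$\|\mathbf e^+-(\mathbf e-a\gamma\boldsymbol\xi)\|\le\delta\tau.\tag{17}$$

*First branch of (7).* Suppose $a\gamma^3\ge C\delta^2(L+\gamma)$. By (16) and $a\le1$, we have $\|\mathbf e-a\gamma\boldsymbol\xi\|^2\le\|\mathbf e\|^2-\frac12a\gamma\Gamma$. Then (17), Young's inequality and (16) give
$$\|\mathbf e^+\|^2\le\|\mathbf e\|^2-\tfrac12a\gamma\Gamma+2\delta\tau\|\mathbf e\|+\delta^2\tau^2\le\|\mathbf e\|^2-\tfrac14a\gamma\Gamma+\tfrac5C\gamma^2\tau^2.$$
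For $C\ge160$, the quantity $\Phi+8\|\mathbf e\|^2/\gamma\ge\underline f$ therefore decreases by at least $\frac a2\Gamma+\frac\gamma4\tau^2$ per round.

*Quadratic costs.* Suppose $a\gamma^2\ge C\delta^2$. Now $\mathbf e=B\boldsymbol\xi$ for a fixed self-adjoint $B\succeq\frac23\gamma I$ on zero-mean stacks. Thus $\Gamma=\langle\mathbf e,B^{-1}\mathbf e\rangle$ and $\|I-a\gamma B^{-1}\|\le1$. By (17),
$$\Gamma^+\le\Gamma-\tfrac12a\gamma\|\boldsymbol\xi\|^2+2\delta\tau\|\boldsymbol\xi\|+\tfrac3{2\gamma}\delta^2\tau^2\le\Gamma-\tfrac14a\gamma\|\boldsymbol\xi\|^2+\tfrac6C\gamma\tau^2.$$
For $C\ge192$, the quantity $\Phi+8\Gamma\ge\underline f$ decreases by at least $a\gamma\|\boldsymbol\xi\|^2+\frac\gamma4\tau^2$ per round.

In both cases $\|\boldsymbol\xi\|$ and $\|\bar g^+\|=\gamma\tau$ are square summable. By (6), so is $\bar\lambda$, and hence so is $x_0-\bar x=(\bar g-\bar\lambda)/\gamma$. Now (14) with $\mathbf v=\mathbf x$, followed by (2), completes the proof of sufficiency.

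### C. Necessity

We construct a rotating orbit, an idea used for the heavy-ball method in [18]. Identify $\mathbb R^4$ with $\mathbb C^2$. Write $\mathrm j$ for the imaginary unit, $^*$ for complex conjugation, and $A=a\gamma^2$.

Take $t>0$ with $\sqrt a\,t\le1/8$, a number $y\in\mathbb C$ with $|y|=t$, and a unit complex number $\zeta$ with $|\zeta-1|^2=at^2$. Put
$$g_1=\gamma(\zeta^{-1}-1),\qquad g_2=\gamma\Big(\frac a{1-\zeta}-1\Big)y,\qquad J=\gamma\operatorname{Im}\zeta.$$
Since $\operatorname{Re}\zeta=1-at^2/2$,
$$g_1=-\tfrac a2\gamma t^2-\mathrm jJ,\qquad g_2y^*=-(1-\tfrac a2)\gamma t^2+\mathrm jJ,\qquad J^2=At^2\big(1-\tfrac{at^2}4\big).\tag{18}$$

**Lemma 3.** Let two equally weighted clients satisfy Assumption 1, with $f_-(u,v)=f_+(u,-v)$. Suppose that $f_+$ is invariant under multiplication of its argument by unit complex numbers, and that
$$\nabla f_+(1,y)=(g_1,g_2).\tag{19}$$
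After opposite linear terms are added to $f_\pm$, the iterates from $x_0^0=(\zeta^{-1},0)$ and $\boldsymbol\lambda^0=0$ satisfy $\frac12\le\|x_0^r\|\le\frac32$ for all $r$.

*Proof.* By symmetry, $\nabla f_\pm(\zeta^r(1,\pm y))=\zeta^r(g_1,\pm g_2)$. Therefore
$$x_\pm^r=\zeta^r(1,\pm y),\qquad z^r=\zeta^{r-1}(1,0),\qquad(\lambda_\pm^r)^\perp=\pm\zeta^r\Big(0,\frac{a\gamma y}{1-\zeta}\Big)$$
satisfy (4) and (6). The local minimizers are unique, so this is a trajectory.

Subtracting $\langle(\lambda_\pm^0)^\perp,\cdot\rangle$ from $f_\pm$ moves the initial duals to zero. It changes neither $f$, the primal iterates, nor the constants in Assumptions 1 and 2. By (6),
$$\bar\lambda^r=\Big(ag_1\frac{\zeta^r-(1-a)^r}{\zeta-1+a},\,0\Big).$$
Here $|g_1|\le\gamma/8$. The denominator has modulus at least $a$ if $a\le1$, and at least $a-\frac18\ge a/2$ otherwise. Thus $\|x_0^r-z^r\|=\|\bar\lambda^r\|/\gamma\le\frac12$, while $\|z^r\|=1$. ∎

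It remains to find admissible costs satisfying (19) whose average has the origin as its global minimizer and only stationary point.

**Case 1: $A<\delta_*^2/4$.** Choose the phase of $y$ so that $h_{12}\triangleq g_2-\frac L2y$ is real and nonnegative. By (18),
$$h_{11}\triangleq g_1-h_{12}y=g_1-(h_{12}y^*)^*=\big(\tfrac L2+(1-a)\gamma\big)t^2.$$
This is positive, because $a>1$ implies $\gamma^2<A<L^2/4$. The quadratics
$$f_\pm(u,v)=\tfrac{h_{11}}2|u|^2\pm h_{12}\operatorname{Re}(uv^*)+\tfrac L4|v|^2$$
satisfy (19), and their average is strongly convex.

As $t\to0$, we have $h_{11}\to0$ and $h_{12}\to\sqrt A<\delta_*/2$. For small $t$, the Hessians therefore have spectrum in $[-\rho,L]$ and differ from their mean by at most $\delta$. This settles Case 1 and completes (iii).

**Case 2: $\delta_*^2/4\le A\le\mathcal T/C$.** Here $\delta_*^2\le4\rho L/C$, so $\delta_*=\delta\le2\sqrt A$. Consequently $\delta^2/C\le A/2$, and the first branch of (7) gives $A\gamma\le2\delta^2L/C$. Choose
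$$y=t=\frac{40A}{L\delta},\qquad\rho_0=\frac\rho{16}.$$
The three branches of (7) imply
$$\gamma t\le\frac{80\delta}C,\qquad t\le\frac{40}C,\qquad At^2\le\frac{40\rho\delta t}{C^2},\qquad\delta t\le\frac{40\rho}C.\tag{20}$$
In particular, $\sqrt a\,t\le1/8$ for large $C$. We use the costs
$$f_\pm(u,v)=\varphi(u,v)-\rho_0|u|^2+\frac1{2\rho_0}|\rho_0u\mp\delta v|^2,\tag{21}$$
where $\varphi$ is convex and is constructed below. Condition (19) becomes $\nabla\varphi(1,t)=(n_1,n_2)$, where
$$n_1=g_1+\rho_0+\delta t,\qquad n_2=g_2+\delta(1-\delta t/\rho_0).$$

*Step 1: a scalar inequality.* Define
$$c_1=1-\tfrac2Ln_1,\qquad c_2=t-\tfrac2Ln_2,\qquad k_l=n_lc_l^*\quad(l=1,2).$$
By (18), $\operatorname{Im}k_1=-J$ and $\operatorname{Im}k_2=J$.

Since $|g_1|=\sqrt A\,t$, (20) gives $n_1=\rho_0(1+O(1/C))$. As $2\rho_0/L\le1/8$, for large $C$ we have
$$\operatorname{Re}k_1=\operatorname{Re}n_1-\tfrac2L|n_1|^2\ge\rho_0/2.$$
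Next, $|n_2|\le\sqrt A+\gamma t+\delta\le\sqrt{10A}$, so $\frac2L|n_2|^2\le\delta t/2$. Hence
$$\operatorname{Re}k_2=\delta t\Big(1-\frac{\delta t}{\rho_0}\Big)-\Big(1-\frac a2\Big)\gamma t^2-\frac2L|n_2|^2\ge\frac{\delta t}3.$$
Using $J^2\le At^2$ and (20), we obtain
$$k\triangleq k_1+k_2\ \text{is real and positive},\qquad J^2\le\operatorname{Re}k_1\operatorname{Re}k_2.\tag{22}$$

*Step 2: the function $\varphi$.* We work with the conjugate, as in smooth convex interpolation [19]. Let $\varphi$ be the Fenchel conjugate of
$$\psi(u,v)=\frac1{2k}\max_\pm|uc_1^*\pm vc_2^*|^2+\frac{|u|^2+|v|^2}L.$$
The function $\psi$ is $(2/L)$-strongly convex, so $\varphi$ is convex and $(L/2)$-smooth. Both functions are homogeneous of degree two, even in $v$, and invariant under multiplication of the argument by unit complex numbers.

At $(n_1,n_2)$ the plus sign attains the maximum, because
$$|k_1+k_2|^2-|k_1-k_2|^2=4(\operatorname{Re}k_1\operatorname{Re}k_2-J^2)\ge0.$$
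Thus $(c_1,c_2)+\frac2L(n_1,n_2)=(1,t)$ is a subgradient of $\psi$ at $(n_1,n_2)$. Equivalently, $\nabla\varphi(1,t)=(n_1,n_2)$, which proves (19).

*Step 3: admissibility.* By (21), $f_\pm$ is $2\rho_0$-weakly convex. Its curvature is at most
$$L/2+\rho_0+\delta^2/\rho_0\le L\big(\tfrac12+\tfrac1{16}+\tfrac{64}C\big)\le L.$$
The difference $f_\pm-f=\mp\delta\operatorname{Re}(uv^*)$ has a $\delta$-Lipschitz gradient.

*Step 4: stationary points.* By (22), $|k_1|^2\le k\operatorname{Re}k_1$. Therefore
$$\psi(n_1,0)\le\tfrac12\operatorname{Re}k_1+|n_1|^2/L=\tfrac12\operatorname{Re}n_1,$$
and
$$\varphi(1,0)\ge\operatorname{Re}n_1-\psi(n_1,0)\ge\tfrac12\big(\rho_0+\delta t-\tfrac a2\gamma t^2\big)>\rho_0/2.$$
Convexity and the symmetries give $\varphi(u,v)\ge\varphi(u,0)=\varphi(1,0)|u|^2$. Hence
$$f=\varphi-\tfrac{\rho_0}2|u|^2+\tfrac{\delta^2}{2\rho_0}|v|^2$$
is positive away from the origin, where it vanishes. Euler's identity $\langle\nabla f(x),x\rangle=2f(x)$ shows that there is no other stationary point. Lemma 3 completes the proof. ∎

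## Appendix B. Proof of Corollary 1

For the upper bound, apply Theorem 2(i) with $a=1$, $\chi=0$ and $\gamma^2=C^2\rho^2+C\delta_*\sqrt{\rho L}$. Since $\rho\,\Xi/\gamma\le\gamma\Delta$, we get $W=O(\gamma)$.

For the lower bound, take identical clients $f_i(x)=hx^2/2$ with small $h>0$, $x_0^0=1$ and $\Delta=h/2$. With $q=\gamma/(\gamma+h)$, (6) gives
$$x_0^r=q^r-a(1-q)\frac{q^r-(1-a)^r}{q-1+a},\qquad\mathcal G(x)=\frac{2\rho h}{2\rho+h}|x|.$$

If $a\ge2$, then $\liminf_r|x_0^r|>0$. Each $x_0^r$ is a nonzero rational function of $q$, so no iterate vanishes outside a countable set of $h$. Thus $W=\infty$.

If $a<2$, then $x_0^r-q^r\to0$ uniformly in $r$ as $h\to0$. Taking $R=\lceil\gamma/h\rceil$ gives $W\ge2\gamma/e^2$.

By Theorem 1(ii) and (2), a finite $W$ also requires $2\gamma^2>\mathcal T/C$. So either $\gamma^2\gtrsim\delta_*\sqrt{\rho L}$ or $\gamma^3\gtrsim\delta^2L$. In the second case, $\gamma>\rho$ gives $\gamma^4\gtrsim\rho L\delta^2$. In both cases $\gamma\gtrsim\rho+(\rho L)^{1/4}\delta_*^{1/2}$. ∎

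## Appendix C. Proof of Theorem 2

### A. Preliminary

Write $C=s^{-2}$, where $s\le1/4$ is a small absolute constant. Below, $O(\cdot)$ hides absolute constants independent of $s$. Put
$$\ell=L+\chi\gamma,\qquad K=\min\Big\{1,\frac\ell{s^2\gamma}\Big\},\qquad M=\frac{\alpha\gamma^2}{8\rho K}.$$
Then
$$K\ge8\chi,\qquad K\gamma\ge\rho/s^2,\qquad K=1\ \text{ or }\ K\gamma\ge L/s^2.\tag{23}$$
Let $\|\mathbf v\|_\circ^2=\|\mathbf v^\perp\|^2+\frac12\|\bar v\|^2$, with inner product $\langle\cdot,\cdot\rangle_\circ$. For a point $u$ and a zero-mean stack $\boldsymbol\mu$, define
$$D_{u,\boldsymbol\mu}(z,\boldsymbol\lambda)=\frac{\gamma^2}2\|z-u\|^2+\frac K{2\alpha}\|\boldsymbol\lambda-\boldsymbol\mu\|_\circ^2.$$

### B. Overview of the proof

Convex analyses such as that of Point-SAGA [16] track a distance like $D$ to a fixed solution. We let the reference point move by forming an envelope, in the spirit of [15]. The main new step is to take this envelope along the graph $\{(u,H(u))\}$. The graph has slope at most $\delta$, which is how heterogeneity enters. When $\delta>\sqrt{\rho L}$, we use a double envelope of Lasry–Lions type [17] instead.

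### C. Technical lemmas and their proofs

**Lemma 4.** Given the past, $\boldsymbol\varepsilon=\tilde{\mathbf w}-\mathbf w$ satisfies
$$\mathbb E\|\boldsymbol\varepsilon\|^2\le\Lambda^{-2}\|\mathbf w\|^2+2\gamma\eta\sigma^2/S.$$

*Proof.* Each $\mathcal L_i$ is $(\gamma/2)$-strongly convex and $(L+\gamma)$-smooth. An SGD step multiplies the mean squared distance to $x_i$ by at most $(1-\gamma\eta_i/2)^2$ and adds at most $\eta_i^2\sigma^2/S$. Sum the geometric series, multiply by $\gamma^2$, and use (11). ∎

**Lemma 5.** Fix $(u,\boldsymbol\mu)$ and define
$$\mathcal Q(\mathbf y)=-\gamma\langle z-u,\bar\lambda+\bar y\rangle+\tfrac12\|\bar\lambda+\bar y\|^2+K\langle\boldsymbol\lambda-\boldsymbol\mu,\mathbf y\rangle_\circ+\tfrac K2\|\mathbf y\|_\circ^2+\tfrac K{16}\|\mathbf y\|^2.$$
Averaging over the sampling alone, $\mathbb ED_{u,\boldsymbol\mu}^+-D_{u,\boldsymbol\mu}\le\mathcal Q(\tilde{\mathbf w})$. Moreover, with $\mathcal R=\|\bar g\|^2+K\|\bar\lambda\|^2+K\|\mathbf w^\perp\|^2$,
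$$\mathcal Q(\mathbf w)\le-\gamma\langle\mathbf g-\boldsymbol\mu,\mathbf x-u\rangle-(1-K)\langle\mathbf g^\perp-\boldsymbol\mu,\mathbf w^\perp\rangle-\tfrac18\mathcal R.\tag{24}$$

*Proof.* By (5), (9) and $\chi\le K/8$, the primal part of $D$ contributes at most the sum of the first, second and last terms of $\mathcal Q(\tilde{\mathbf w})$.

The first condition in (10) is equivalent to $\alpha\operatorname{Var}(I_i)\le(1-\alpha)/2$. Since $\|\cdot\|_\circ^2\le\|\cdot\|^2\le2\|\cdot\|_\circ^2$, the dual part contributes at most
$$K\Big(\langle\boldsymbol\lambda-\boldsymbol\mu,\tilde{\mathbf w}\rangle_\circ+\tfrac\alpha2\|\tilde{\mathbf w}\|_\circ^2+\tfrac{1-\alpha}4\|\tilde{\mathbf w}\|^2\Big)\le K\langle\boldsymbol\lambda-\boldsymbol\mu,\tilde{\mathbf w}\rangle_\circ+\tfrac K2\|\tilde{\mathbf w}\|_\circ^2.$$
This proves the first claim.

For (24), substitute $\boldsymbol\lambda+\mathbf w=\mathbf g$, $z=\bar x+\bar g/\gamma$ and $\mathbf w^\perp=-\gamma\mathbf x^\perp$. Then $\mathcal Q(\mathbf w)$ equals the first two terms on the right of (24) plus
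$$-\big(\tfrac12-\tfrac K4\big)\|\bar g\|^2-\tfrac K4\|\bar\lambda\|^2-\tfrac K2\|\mathbf w^\perp\|^2+\tfrac K{16}\|\mathbf w\|^2.$$
Finally use $\|\mathbf w\|^2\le2\|\bar g\|^2+2\|\bar\lambda\|^2+\|\mathbf w^\perp\|^2$ and $K\le1$. ∎

**Lemma 6.** There is a potential $P(z,\boldsymbol\lambda)\ge\underline f$ with $P(z^0,\boldsymbol\lambda^0)\le f(x_0^0)+\Xi/M$ and the following property. For each state $(z,\boldsymbol\lambda)$ there is a stack $\mathbf v$ such that, with $u=\bar v$, $\boldsymbol\nu=\nabla F(\mathbf v)$, $\boldsymbol\mu=\boldsymbol\nu^\perp$ and $\mathbf e=\boldsymbol\lambda^\perp-\boldsymbol\mu$,
$$\|\bar\nu-8\rho(z-u)\|+\sqrt{\rho L}\,\|\mathbf v^\perp\|\le\delta_*\|\mathbf e\|/M,\tag{25}$$
and every state $(z^+,\boldsymbol\lambda^+)$ satisfies
$$\frac{\gamma^2}{8\rho}(P^+-P)\le D_{u,\boldsymbol\mu}^+-D_{u,\boldsymbol\mu}+\frac{8s^2K}\alpha\|\boldsymbol\lambda^+-\boldsymbol\lambda\|^2.\tag{26}$$

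*Proof.* Set
$$P(z,\boldsymbol\lambda)=\min_u\big\{\Psi(u,\boldsymbol\lambda)+4\rho\|z-u\|^2\big\}+\frac{\|\bar\lambda\|^2}{4M},$$
where $\Psi(u,\boldsymbol\lambda)\ge f(u)$ is continuous and is chosen below. The minimum is attained by coercivity. Let $u$ be a minimizer.

*Case $\delta\le\sqrt{\rho L}$.* Take
$$\Psi(u,\boldsymbol\lambda)=f(u)+\frac1{2M}\|\boldsymbol\lambda^\perp-H(u)\|^2,\qquad\mathbf v=u.$$
Moving $u$ by a distance $t$ increases the second term by at most $\delta t\|\mathbf e\|/M+\delta^2t^2/(2M)$. Minimality of $u$ therefore gives (25) as $t\to0$. Using $u$ as a trial point for $P^+$ gives (26), even without its last term. The trial point $z^0=x_0^0$ gives the initial bound.

*Case $\delta>\sqrt{\rho L}$.* Now (10) gives $M\ge L/(8s^2)\ge2L$. Take
$$\Psi(u,\boldsymbol\lambda)=\max_{\bar\xi=0}\Big\{F(u+\boldsymbol\xi)-\langle\boldsymbol\lambda,\boldsymbol\xi\rangle-\frac M2\|\boldsymbol\xi\|^2\Big\}.$$
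The objective is $(M-L)$-strongly concave. Let $\mathbf v=u+\boldsymbol\xi$ for its maximizer $\boldsymbol\xi$. Inner optimality gives $\mathbf v^\perp=-\mathbf e/M$. Danskin's theorem and outer optimality give $\bar\nu=8\rho(z-u)$. This proves (25).

With $\mathbf h=(\boldsymbol\lambda^+-\boldsymbol\lambda)^\perp$, strong concavity yields
$$\Psi(u,\boldsymbol\lambda^+)-\Psi(u,\boldsymbol\lambda)\le\frac{\langle\mathbf e,\mathbf h\rangle}M+\frac{\|\mathbf h\|^2}{2(M-L)}\le\frac{\|\mathbf e+\mathbf h\|^2-\|\mathbf e\|^2}{2M}+\frac L{M^2}\|\mathbf h\|^2.$$
Use $u$ as a trial point for $P^+$. Since $\gamma^2/(8\rho)=MK/\alpha$ and $L/M\le8s^2$, we obtain (26). Smoothness gives $\Psi(u,\boldsymbol\lambda)\le f(u)+\|\boldsymbol\lambda^\perp-H(u)\|^2/M$ for every $u$, and the initial bound follows. ∎

### D. Main proof of Theorem 2

Condition on the past and take the reference from Lemma 6. Put $q=z-u$, $\mathbf b=\mathbf g-\boldsymbol\nu$ and
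$$\mathcal E=8\rho\gamma\|q\|^2+\frac\gamma L\|\mathbf b\|^2+\frac18\mathcal R.$$
Then
$$\|q\|^2\le\frac{\mathcal E}{8\rho\gamma},\quad\|\mathbf b\|^2\le\frac{L\mathcal E}\gamma,\quad\|\bar g\|^2\le8\mathcal E,\quad\|\bar\lambda\|^2\le\frac{8\mathcal E}K,\quad\|\mathbf w\|^2\le\frac{16\mathcal E}K.\tag{27}$$
Since $\mathbf e=\mathbf b^\perp-\mathbf w^\perp$, we have $K\|\mathbf e\|\le\frac5s\sqrt{\ell\mathcal E/\gamma}$. Combining this with (25) and the last condition in (10) gives
$$\|\bar\nu-8\rho q\|+\sqrt{\rho L}\,\|\mathbf v^\perp\|\le40s\sqrt{\rho\mathcal E/\gamma}.\tag{28}$$

*Step 1: the exact update.* We have
$$\langle\mathbf g-\boldsymbol\mu,\mathbf x-u\rangle=\langle\mathbf b,\mathbf x-\mathbf v\rangle+\langle\mathbf b,\mathbf v^\perp\rangle+\langle\bar\nu,q-\bar g/\gamma\rangle.$$
Substituting this into (24) and applying (13),
$$\begin{aligned}\mathcal Q(\mathbf w)\le{}&-\mathcal E+2\rho\gamma\|\mathbf x-\mathbf v\|^2+\gamma\|\mathbf b\|\|\mathbf v^\perp\|+8\rho\|q\|\|\bar g\|\\&+\|\bar\nu-8\rho q\|\,(\gamma\|q\|+\|\bar g\|)+(1-K)\|\mathbf b\|\|\mathbf w\|.\end{aligned}$$
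By (23), (27) and (28), each of the last four terms is $O(s)\mathcal E$. Also $\mathbf x-\mathbf v=q-(\bar g+\mathbf w^\perp)/\gamma-\mathbf v^\perp$, so the same estimates give
$$\sqrt{\rho\gamma}\,\|\mathbf x-\mathbf v\|\le\big(8^{-1/2}+O(s)\big)\sqrt{\mathcal E}.$$
Hence $\mathcal Q(\mathbf w)\le-(\frac34-O(s))\mathcal E$.

*Step 2: local errors.* The quadratic $\mathcal Q$ has Hessian at most $2I$. Its gradient at $\mathbf w$ is
$$-\gamma q+(1+\tfrac K2)\bar g+K\mathbf b^\perp+\tfrac K8\mathbf w,$$
which has norm $O(\sqrt{\Lambda\mathcal E})$ by (27). Therefore
$$\mathcal Q(\tilde{\mathbf w})\le\mathcal Q(\mathbf w)+\tfrac18\mathcal E+O(\Lambda)\|\boldsymbol\varepsilon\|^2.$$
Since $a_i^r\le1$, the last term of (26), averaged over the sampling, is at most
$$8s^2K\|\tilde{\mathbf w}\|^2\le256s^2\mathcal E+\|\boldsymbol\varepsilon\|^2.$$
Lemma 4, (27) and $K\Lambda\ge s^{-2}$ give
$$\Lambda\,\mathbb E\|\boldsymbol\varepsilon\|^2\le16s^2\mathcal E+2\Lambda\gamma\eta\sigma^2/S.$$
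Insert these bounds and Lemma 5 into (26). For $s$ small enough,
$$\frac{\gamma^2}{8\rho}(\mathbb EP^+-P)\le-\frac12\mathcal E+O\Big(\frac{\Lambda\gamma\eta\sigma^2}S\Big).\tag{29}$$

*Step 3: summation.* Apply (14) with $x=x_0=z-\bar\lambda/\gamma$. By (23), (27) and (28), we get $\mathcal G(x_0)^2=O(\rho\mathcal E/\gamma)$. Thus (29) gives, for an absolute constant $C'$,
$$\mathcal G(x_0)^2\le C'\gamma(P-\mathbb EP^+)+O(\rho\Lambda\eta\sigma^2/S).$$
Take expectations and sum over $r$. The bounds $P\ge\underline f$ and $P^0-\underline f\le\Delta+8\rho\,\Xi/(\alpha\gamma^2)$ give (12). This proves (i).

*Proof of (ii).* Give each quadratic from Case 1 of Appendix A, with $a$ replaced by $\alpha$ and the linear terms of Lemma 3, to half of the clients. The exact local solutions are affine in $(z,\boldsymbol\lambda^\perp)$, and $\mathbb E[I_i^r\mid\text{past}]=1$. By (5), the expected iterates therefore obey (4) and (6) with $a=\alpha$.

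Lemma 3 gives $\|\mathbb Ex_0^r\|\ge1/2$. Since $\nabla f$ is linear and invertible, $\mathbb E\|\nabla f(x_0^r)\|\ge\|\nabla f(\mathbb Ex_0^r)\|$ is bounded away from zero. ∎
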